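# Exact Asymptotic Overheads for Out-of-Distribution Unitary Learning from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of an out-of-distribution guarantee survives when the training distribution is replaced by the states actually drawn from it? Favre, Angrisani and Holmes showed that the risk on an unbiased ensemble of expressivity $\eta>0$ controls the Haar risk of every unitary with overhead $1/\eta$. We determine the best possible overhead for the *empirical* loss on $N$ independent $n$-qubit samples, in the limit $n\to\infty$ with $N/2^n\to c>1$. The result holds for Pauli-invariant pure-state ensembles of positive limiting expressivity that satisfy a moment condition. These include real and complex Haar states and their tensor products. No additive error is needed, and the overhead converges in probability to an explicit function of $c$ and $\eta$. Up to a critical sample size it equals $(1-c^{-1/2})^{-2}$, independently of expressivity. In particular, product-Haar data match globally Haar-random data exactly when $c\le c_*\approx21.2$. If the target is unitary but the model is an arbitrary channel, scored by infidelity, the threshold drops to $9$. Above it, the product-state overhead is $3c/(2c-6)$.

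## I. Introduction

A unitary can be learned on simple inputs and then used on complicated ones. Caro *et al.* [2] proved that a small risk on random product states forces a small risk on Haar-random states. Favre, Angrisani and Holmes [1] traced such guarantees to two properties of the training ensemble, its bias and its expressivity $\eta$. For unbiased ensembles they obtain the multiplicative overhead $1/\eta$. For product-Haar states this is $3/2$, which is asymptotically tight.

These statements compare expected risks, while a learner minimizes a loss on $N$ sampled states. The usual bridge is an in-distribution bound [3], which costs an additive error. One could instead apply the bounds of Ref. [1] to the sample itself. However, a sample from an unbiased ensemble has mean squared bias $(2^n-1)/N$, so an additive error appears again. Neither route shows that the test risk vanishes with the training loss. For $N<2^n$ it need not [4].

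In this work, we find exactly how far the multiplicative guarantees of Ref. [1] extend to $N\approx c\,2^n$ samples, for fixed $c>1$ and many qubits. We treat Pauli-invariant pure-state ensembles that obey a moment condition, and prove matching upper and lower bounds on the overhead.

Two obstructions compete. One is the direction in Hilbert space that the sample covers least, and it costs the same for every ensemble in our class. The other is the Pauli error to which the ensemble is least sensitive, which is what expressivity measures. Below a critical value of $c$, the second obstruction has no effect on the limit. Entangled training states then offer no advantage over product states, nor complex states over real ones. Above the critical value, an eigenvalue separates from the rest of the spectrum, as in the transition of Baik, Ben Arous and Péché [13].

The closest earlier results concern gate certification with *chosen* probe states. Hofmann [5] used two mutually unbiased bases, Mayer and Knill [6] used symmetric frames, and Zhu and Zhang [7] gave spectral bounds for balanced ensembles. Lin and Li [8] bound the best linear coefficient from below in terms of the number of probes. A random sample is not balanced, and its imbalance determines the answer here.

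The covering obstruction is the smallest eigenvalue of a sample covariance matrix. Its limit is classical for independent entries [9] and is known under suitable tail conditions [10]. Sums of random product states have been studied with growing local dimension [11, 12]. Products of qubits have very heavy-tailed overlaps, so we prove the edge estimate that we need directly. The main work is to go from that $2^n\times2^n$ matrix to the loss, which is a quadratic form in $4^n$ variables.

## II. Background

Let $d=2^n$. We draw unit vectors $\psi_1,\dots,\psi_N$ independently from a distribution $\mathcal P$ and write $\rho_i=\psi_i\psi_i^\dagger$. For a target unitary $U$ and a model unitary $V$, the empirical loss of Ref. [1] is

$$
L(U,V)=\frac1N\sum_{i=1}^N\Big(1-|\psi_i^\dagger V^\dagger U\psi_i|^2\Big).
$$

The Haar risk $R_{\rm Haar}(U,V)$ is the same infidelity averaged over Haar-random states. We study the **overhead** $A_N$, the least constant such that

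$$
R_{\rm Haar}(U,V)\le A_N\,L(U,V)\qquad\text{for all unitaries }U,V. \tag{1}
$$

It is a random variable that depends only on the sample. Since (1) is uniform, it applies to the output of any training algorithm. By Corollary 1 of Ref. [1], it also gives $R_{\rm test}\le(1+1/d)A_NL+\nu_{\rm test}$ for any testing distribution of bias $\nu_{\rm test}$.

## III. Preliminaries

*Regular ensembles.* Suppose that $\mathcal P$ is invariant under every Pauli string. Then it is unbiased, and its moment matrix is diagonal in the Pauli basis, with entries $\theta_P=\mathbb E(\psi^\dagger P\psi)^2$. Its expressivity is $1-\max_{P\ne I}\theta_P$. We also need the overlap moments

$$
\omega_k=\sup_{\|v\|=1}\mathbb E\,|v^\dagger\psi|^{2k}.
$$

We call a sequence of $n$-qubit pure-state ensembles **regular with expressivity $\eta$** if:

1. each ensemble is Pauli invariant;
2. the expressivities converge to $\eta\in(0,1]$;
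3. $\omega_q\le d^{-2-\epsilon}$ for some fixed $q\ge2$ and $\epsilon>0$ and all large $n$.

Throughout, $\theta=1-\eta$. Real and complex Haar states are regular, as are products of Haar blocks of a fixed size and products of random single-qubit stabilizer states (Lemma A1).

*The limiting spectrum.* Put $x_\pm=(\sqrt c\pm1)^2$. For $z\notin[x_-,x_+]$, let $u(z)$ be the solution of

$$
z=c+1-cu-\frac1u,\qquad |u|<c^{-1/2}. \tag{2}
$$

This is the Stieltjes transform $\int(s-z)^{-1}\tilde\mu(ds)$ of the semicircle law $\tilde\mu$ on $[x_-,x_+]$. For $x\le x_-$, define

$$
\kappa(x)=\frac1\pi\int_{-\infty}^{\infty}|u|^2\left(1+\frac{c\theta\,|1-u|^2}{1-c\theta|u|^2}\right)dt,\qquad u=u(x+it). \tag{3}
$$

## IV. Unitary Learning

### A. The exact overhead

**Theorem 1 (Optimal finite-sample guarantee).** *Let the training ensembles be regular with expressivity $\eta$, and let $N/2^n\to c\in(1,\infty)$. Then, in probability,*

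$$
A_N\longrightarrow
\begin{cases}
(1-c^{-1/2})^{-2}, & c\le c_*(\eta),\\[2pt]
c/x_*, & c>c_*(\eta),
\end{cases}
$$

*where $x_*$ is the unique solution of $\kappa(x)=1$ in $(0,x_-)$. In the second case the limit is strictly larger than $(1-c^{-1/2})^{-2}$.*

*The threshold is $c_*(1)=\infty$. For $\eta<1$, it is the unique solution $c>1$ of*

$$
\frac2\pi\int_0^1\frac{(1-r^2)(1+6r^2+r^4)}{(1+r^2)^2(1-\theta r^2)}\left(\frac1{\sqrt c}+\theta\sqrt c-\frac{4\theta r^2}{1+r^2}\right)dr=1. \tag{4}
$$

The proof is in Appendix E. Any constant above the limit satisfies (1) with probability tending to one. For any constant below it, with probability tending to one, some pair of unitaries violates (1).

The first branch has a simple witness. Let $v$ be a lowest eigenvector of the **frame operator** $\Sigma=\sum_i\rho_i$. The reflection $V^\dagger U=I-2vv^\dagger$ forces an overhead of about $c/\lambda_{\min}(\Sigma)$, which tends to $c/x_-=(1-c^{-1/2})^{-2}$. The theorem says that for $c\le c_*$ no other error is asymptotically harder to detect.

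### B. Product and real states

Equation (4) is a quadratic equation in $\sqrt c$ whose coefficients are elementary integrals. Evaluating them gives the following thresholds.

**Corollary 1.** *For the ensembles below and fixed $c>1$, the limiting overhead equals $(1-c^{-1/2})^{-2}$ if and only if $c\le c_*$.*

| Training ensemble | $\eta$ | $c_*$ |
|---|---|---|
| Global Haar states, complex or real | $1$ | $\infty$ |
| Products of Haar qubits, or of stabilizer qubits | $2/3$ | $\approx21.2$ |
| Products of real Haar qubits | $1/2$ | $\approx8.6$ |

For example, an overhead of $2$ requires $N\sim(6+4\sqrt2)\,2^n$ samples, whether they are product-Haar or globally Haar-random. The two sources separate only when one asks for an overhead below about $1.63$.

## V. Channel Learning

We now keep the target unitary but allow the model to be any channel $\mathcal E$. We score it by the infidelity $1-\psi^\dagger U^\dagger\mathcal E(\psi\psi^\dagger)U\psi$, as in gate certification. This agrees with the Hilbert–Schmidt loss of Ref. [1] for unitary models, though not in general. Let $A_N^{\rm ch}$ be the least constant in (1) for this loss and this larger class of models.

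**Theorem 2 (Arbitrary models).** *Under the hypotheses of Theorem 1, in probability,*

$$
A^{\rm ch}_N\longrightarrow
\begin{cases}
(1-c^{-1/2})^{-2}, & c\,(1-\eta)^2\le1,\\[4pt]
\dfrac1\eta\left(1-\dfrac1{c(1-\eta)}\right)^{-1}, & c\,(1-\eta)^2>1.
\end{cases}
$$

For product-Haar states the threshold is $c=9$, and the second branch is $3c/(2c-6)$. Thus for $9<c\le c_*$, product data match Haar data if the model is unitary, and fall behind if it is unrestricted.

Testing (1) on the Pauli string with the largest $\theta_P$ gives $1/\eta-o(1)\le A_N\le A^{\rm ch}_N$. Both limits therefore tend to the constant $1/\eta$ of Ref. [1] as $c\to\infty$.

## VI. Discussion

For regular ensembles, expressivity is the only feature of the training distribution that enters the limiting overhead, and it enters only beyond a threshold. The bias of the sample costs a constant factor and no additive error.

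The exponential sample size reflects our demand that one sample work for all unitaries. We do not address restricted model classes, mixed inputs, shot noise or rates of convergence in $n$. It would also be interesting to remove the moment condition, which excludes, for example, products of the four BB84 states.

## References

1. J. Favre, A. Angrisani and Z. Holmes, *Universal bounds for out-of-distribution unitary learning*, arXiv:2610.03690.
2. M. C. Caro *et al.*, Nat. Commun. **14**, 3751 (2023).
3. M. C. Caro *et al.*, Nat. Commun. **13**, 4919 (2022).
4. K. Poland, K. Beer and T. J. Osborne, arXiv:2003.14103.
5. H. F. Hofmann, Phys. Rev. Lett. **94**, 160504 (2005).
6. K. Mayer and E. Knill, arXiv:1805.04491.
7. H. Zhu and H. Zhang, Phys. Rev. A **101**, 042316 (2020).
8. R. Lin and G. Li, arXiv:2611.40682.
9. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).
10. D. Chafaï and K. Tikhomirov, Probab. Theory Relat. Fields **170**, 847 (2018).
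11. A. Ambainis, A. W. Harrow and M. B. Hastings, arXiv:0910.0472.
12. W. Yuan, arXiv:2604.06823.
13. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
14. Z. D. Bai, B. Q. Miao and G. M. Pan, Ann. Probab. **35**, 1532 (2007).
15. J. Bourgain and L. Tzafriri, Israel J. Math. **57**, 137 (1987).
16. V. Koltchinskii and E. Giné, Bernoulli **6**, 113 (2000).
17. D. L. Burkholder, Ann. Probab. **1**, 19 (1973).
18. J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

---

# Appendix

## A. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$, $\tau=\operatorname{Tr}/d$ and $\pi(X)=X-\tau(X)I$. The second largest eigenvalue of a Hermitian matrix is $\lambda_2$. Constants $C$ do not depend on $n$, and random $o(1)$ terms tend to zero in probability. We write $\mathbb E_j$ for expectation given $\psi_1,\dots,\psi_j$.

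We regard the moment matrix as the superoperator $M(X)=d\,\mathbb E[\rho X\rho]$. It is a self-adjoint unital channel, and $M(P)=\theta_PP$.

The function $m=u/(1-u)$ is the Stieltjes transform of the Marchenko–Pastur law $\mu(ds)=(c/s)\tilde\mu(ds)$. By (2),

$$
1+zm=cu,\qquad \frac1m=c(1-u)-z,\qquad zm^2+(z+1-c)m+1=0. \tag{A1}
$$

We may assume $\epsilon\le1$. Since $\omega_1=1/d$, Hölder's inequality gives $\omega_2\le d^{-1-1/q}$. Fix $p=4q$ and $\alpha=\epsilon/(40p)$. Then

$$
(N\omega_2)^{p/2}+N\omega_p\le Cd^{-1-\epsilon}. \tag{A2}
$$

An event is **likely** if it fails with probability $O(d^{-a})$ for some $a>0$, and **very likely** if it fails with probability $O(d^{-1-a})$. Our estimates are uniform, so an intersection of $O(N)$ very likely events, or of $\mathrm{poly}(n)$ likely events, is likely.

We use two published inequalities for martingale differences $D_j$.

* **Burkholder–Rosenthal [17].** For scalar $D_j$ and $p\ge2$,
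$$
\mathbb E\Big|\sum D_j\Big|^p\le C_p\Big[\mathbb E\Big(\sum\mathbb E_{j-1}|D_j|^2\Big)^{p/2}+\sum\mathbb E|D_j|^p\Big].
$$
* **Matrix Freedman [18].** Let the $D_j$ be $k\times k$ with $\|D_j\|\le R$. If $\sum\mathbb E_{j-1}D_jD_j^\dagger$ and $\sum\mathbb E_{j-1}D_j^\dagger D_j$ have norm at most $w$, then
$$
\Pr\Big(\Big\|\sum D_j\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{w+Rt/3}\Big).
$$

The second has the following consequence. For independent vectors $y_i$ in dimension at most $d^2$, with $\|y_i\|^2\le R$, it is likely that

$$
\Big\|\sum y_iy_i^\dagger\Big\|^{1/2}\le\Big\|\sum\mathbb E\,y_iy_i^\dagger\Big\|^{1/2}+C\sqrt{nR}. \tag{A3}
$$

**Lemma A1 (Examples).** *Tensor products of real Haar blocks, complex Haar blocks or uniform single-qubit stabilizer states are Pauli invariant and satisfy $\omega_6\le d^{-2.1}$.*

*Proof.* Invariance is clear, since Pauli strings are real up to a phase and permute the stabilizer states.

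The quantity $\omega_k$ is submultiplicative. Indeed, write $v=\sum_ae_a\otimes v_a$, integrate over the first factor, and apply Minkowski's inequality:

$$
\mathbb E|v^\dagger(\psi\otimes\psi')|^{2k}\le\omega_k\,\mathbb E\Big(\sum_a|v_a^\dagger\psi'|^2\Big)^k\le\omega_k\omega_k'.
$$

It therefore suffices to treat one block, of dimension $D$. For real Haar states and real $v$, the moment is $\prod_{j=0}^5\frac{2j+1}{D+2j}$. Convexity extends this bound to complex $v$. At $D=2$ it equals $231/1024<2^{-2.1}$. Its product with $D^{2.1}$ decreases for $D\ge2$, because $\sum_{j=0}^5D/(D+2j)\ge2.45$.

For complex Haar states the moment is $\prod_{j=0}^5\frac{j+1}{D+j}$, which is smaller. For stabilizer qubits the moment is convex in the squared Bloch coordinates of $v$. Its maximum is thus attained on an axis, where it equals $17/96<2^{-2.1}$. ∎

The expressivities in Corollary 1 are computed in Ref. [1]. Stabilizer qubits form a 2-design, so they have the same expressivity as Haar qubits.

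**Lemma A2 (Overlaps).** *Fix a density matrix $\sigma$ and an index set $J$, and let $\xi_j=\psi_j^\dagger\sigma\psi_j$. It is very likely that*

$$
\max_{j\in J}\xi_j\le d^{-\alpha},\qquad\Big|\sum_{j\in J}\xi_j-\frac{|J|}d\Big|\le d^{-\alpha}.
$$

*Proof.* We have $\mathbb E\xi_j=1/d$, and $\mathbb E\xi_j^k\le\omega_k$ by convexity. By Burkholder–Rosenthal and (A2), both quantities have $p$th moment at most $Cd^{-1-\epsilon}$. Apply Markov's inequality. ∎

## B. Reduction to a kernel matrix

As in Refs. [1, 7], we begin by writing the loss as a quadratic form. Define $\Phi f=\sum_if_i\rho_i$ for $f\in\mathbb C^N$. Set

$$
\mathcal A(X)=\tfrac12(\Sigma X+X\Sigma)\quad\text{(unitary models)},\qquad\mathcal A(X)=X\Sigma\quad\text{(channel models)}.
$$

In either case, let $\Lambda$ be the second smallest eigenvalue of $\mathcal A-\Phi\Phi^\dagger$.

**Lemma B1.** *In both cases:*

1. *the overhead equals $N/((d+1)\Lambda)$;*
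2. *$\Lambda\le\frac d{d-1}\lambda_{\min}(\Sigma)$;*
3. *for $x<\lambda_{\min}(\Sigma)$ and $K_x=\Phi^\dagger(\mathcal A-x)^{-1}\Phi$, we have $\Lambda<x$ if and only if $\lambda_2(K_x)>1$.*

*Proof.* The quadratic form $Q$ of $\mathcal A-\Phi\Phi^\dagger$ is, in the two cases,

$$
Q(X)=\tfrac12\sum_i\|[\rho_i,X]\|_2^2,\qquad Q(X)=\sum_i\|(I-\rho_i)X\psi_i\|^2.
$$

It is nonnegative, and $Q(X)=Q(\pi(X))$. Hence $\Lambda$ is the minimum of $Q(X)/\|\pi(X)\|_2^2$.

For $W=V^\dagger U$ we have $NL=Q(W)$ and $(d+1)R_{\rm Haar}=\|\pi(W)\|_2^2$. This bounds the overhead from above. Both forms are additive over Hermitian and anti-Hermitian parts, so there is a Hermitian minimizer $H$. Taking $W=e^{itH}$ with $t\to0$ shows that the bound is exact.

For a channel, let $X_a$ be the Kraus operators of $U^\dagger\mathcal E(\cdot)U$. Then $NL=\sum_aQ(X_a)$ and $(d+1)R_{\rm Haar}=\sum_a\|\pi(X_a)\|_2^2$, which again gives the upper bound. For a minimizer $X$, take the Kraus operators $tX$ and $(I-t^2X^\dagger X)^{1/2}$. The second contributes $O(t^4)$ to both sums, so this bound is exact too.

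For part 2, take $X=vv^\dagger$ and note that $Q(X)\le v^\dagger\Sigma v$.

For part 3, $\mathcal A-x$ is positive definite. By Sylvester's law of inertia, $\mathcal A-x-\Phi\Phi^\dagger$ has as many negative eigenvalues as $(\mathcal A-x)^{-1/2}\Phi\Phi^\dagger(\mathcal A-x)^{-1/2}$ has eigenvalues above $1$. The latter operator has the same nonzero spectrum as $K_x$. ∎

## C. The frame operator

Let $G=G(z)=(\Sigma-z)^{-1}$, and let $G_j$ be the resolvent with $\psi_j$ removed. The rank-one identities read

$$
G-G_j=-b_j\,G_j\rho_jG_j,\qquad\psi_j^\dagger G=b_j\,\psi_j^\dagger G_j, \tag{C1}
$$

where $b_j=(1+\psi_j^\dagger G_j\psi_j)^{-1}=1-\psi_j^\dagger G\psi_j$. The first lemma follows the standard martingale approach to resolvent entries [14].

**Lemma C1 (Spectral measures).** *Let $v$ be a deterministic unit vector. For $z$ in a bounded set and $y=|\operatorname{Im}z|>0$,*

$$
\|v^\dagger Gv-m_N(z)\|_{L^p}\le Cy^{-6}d^{-(1+\epsilon)/p}, \tag{C2}
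$$

*where $m_N$ is $m$ with $N/d$ in place of $c$. Moreover, for a fixed bounded continuous $f$, fixed $\delta>0$ and fixed $0<x_1<x_-$, it is very likely that*

$$
\Big|v^\dagger f(\Sigma)v-\int f\,d\mu\Big|\le\delta,\qquad v^\dagger1_{[0,x_1]}(\Sigma)v\le d^{-\alpha}. \tag{C3}
$$

*The statements (C3) also hold for $v=\psi_i$, with $\tilde\mu$ in place of $\mu$.*

*Proof.* Take $\operatorname{Im}z>0$ and put $\zeta=d^{-(1+\epsilon)/p}$. The martingale differences of $v^\dagger Gv$ are $D_j=(\mathbb E_j-\mathbb E_{j-1})\,v^\dagger(G-G_j)v$. We have $|b_j|\le C/y$. Integrating (C1) over $\psi_j$ first and using Cauchy–Schwarz gives $\mathbb E_{j-1}|D_j|^k\le Cy^{-3k}\omega_k$. By Pauli invariance, $\mathbb EG=\bar mI$ for a scalar $\bar m$. Burkholder–Rosenthal and (A2) now give

$$
\|v^\dagger Gv-\bar m\|_{L^p}\le Cy^{-3}\zeta.
$$

Apply this to $G_1$, conditioned on $v=\psi_1$. Since $|\tau(G-G_1)|\le Cy^{-3}/d$, we obtain $(1+\bar m)\mathbb Eb_1=1+O(y^{-4}\zeta)$. Also

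$$
1+z\bar m=\mathbb E\,\tau(\Sigma G)=\frac Nd(1-\mathbb Eb_1).
$$

Hence $\bar m$ solves the quadratic equation (A1), with parameter $N/d$, up to an error $O(y^{-4}\zeta)$.

The roots of that equation are $m_N$ and $1/(zm_N)$. By the first identity in (A1), the second root has imaginary part at most $-y/C$. Since $\operatorname{Im}\bar m>0$ and $|z|\ge y$, we get $|\bar m-m_N|\le Cy^{-6}\zeta$. This proves (C2).

For $v=\psi_i$, use $\psi_i^\dagger G\psi_i=1-b_i$ and apply (C2) to $G_i$. This gives the same estimate with $y^{-7}$ in place of $y^{-6}$, and with $m_{N-1}/(1+m_{N-1})$ in place of $m_N$. The latter function tends to $u$.

The first claim in (C3) follows from Markov's inequality. Indeed, closeness of Stieltjes transforms at finitely many suitable points forces a probability measure into any given weak neighbourhood.

For the second claim, fix $x_2\in(x_1,x_-)$ and put $y=d^{-2\alpha}$. For large $n$,

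$$
v^\dagger1_{[0,x_1]}(\Sigma)v\le\int_{-1}^{x_2}\operatorname{Im}v^\dagger G(s+iy)v\,ds.
$$

The deterministic transform contributes $O(y)$, because $[-1,x_2]$ is separated from its support. The remainder exceeds $y$ with probability at most $Cy^{-8p}d^{-1-\epsilon}\le Cd^{-1-\epsilon/2}$. ∎

To exclude even one eigenvalue below $x_-$, we compare the effect of adding a sample with the effect of removing it.

**Lemma C2 (Lower edge).** *$\lambda_{\min}(\Sigma)\to x_-$ in probability.*

*Proof.* By (C3), $\lambda_{\min}(\Sigma)\le x_-+o(1)$. For the converse we need a deterministic inequality.

Let $T$ be Hermitian, $\psi$ a unit vector, $h>0$ and $s=\pm1$. Put

$$
\Pi=1_{(-\infty,x+h]}(T),\qquad r=\psi^\dagger(I-\Pi)(T-x)^{-1}\psi,
$$

with the inverse taken on the range of $I-\Pi$. Assume $1+sr>0$.

For $v$ in that range, Cauchy–Schwarz gives $r\,v^\dagger(T-x)v\ge|\psi^\dagger v|^2$. Minimizing the quadratic form of $T-x+s\psi\psi^\dagger$ over this component yields

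$$
x-T-s\psi\psi^\dagger\preceq(x-T)_+-\frac s{1+sr}\,\Pi\psi\psi^\dagger\Pi.
$$

Since $Y\preceq Z$ implies $\operatorname{Tr}Y_+^2\le\operatorname{Tr}Z^2$, it follows that

$$
\operatorname{Tr}(x-T-s\psi\psi^\dagger)_+^2\le\operatorname{Tr}(x-T)_+^2-\frac{2s\,\psi^\dagger(x-T)_+\psi}{1+sr}+\frac{(\psi^\dagger\Pi\psi)^2}{(1+sr)^2}. \tag{C4}
$$

Fix $0<x_0<x_1<x_-$, and fix $x,h$ with $x_0\le x-h<x+h\le x_1$. Let $\psi=\psi_N$ and $\Sigma'=\Sigma-\rho_N$. We apply (C4) to $(T,s)=(\Sigma',1)$ and to $(T,s)=(\Sigma,-1)$, with projectors $\Pi'$ and $\Pi$.

By (C3), it is very likely that $\psi^\dagger\Pi'\psi$ and $\psi^\dagger\Pi\psi$ are at most $d^{-\alpha}$. It is also very likely that the two values of $r$ lie within any fixed distance of $m(x)$ and $u(x)$, respectively. Put $\gamma=1+m(x)=1/(1-u(x))$.

Adding the two inequalities cancels the traces. Thus, for any fixed $\delta>0$, it is very likely that

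$$
(1-\delta)\,\psi^\dagger(x-\Sigma')_+\psi\le\gamma^2\,\psi^\dagger(x-\Sigma)_+\psi+Cd^{-\alpha}\,\psi^\dagger(\Pi+\Pi')\psi. \tag{C5}
$$

Let $\phi\ge0$ be nonincreasing and vanish above $x_1$. Independence gives

$$
N\,\mathbb E\,\psi^\dagger\phi(\Sigma')\psi=\frac Nd\,\mathbb E\operatorname{Tr}\phi(\Sigma').
$$

Exchangeability and $\Sigma\succeq\Sigma'$ give

$$
N\,\mathbb E\,\psi^\dagger\phi(\Sigma)\psi=\mathbb E\operatorname{Tr}\Sigma\phi(\Sigma)\le x_-\,\mathbb E\operatorname{Tr}\phi(\Sigma').
$$

Because $0<u(x)<c^{-1/2}$, we have $\gamma^2x_-<c$. Choose $\delta$ with $\gamma^2x_-<(1-\delta)c$, take expectations in (C5), and multiply by $N$. All terms are bounded, so the exceptional event contributes $o(1)$. With $F(s)=\mathbb E\operatorname{Tr}1_{[0,s]}(\Sigma')$, we obtain

$$
hF(x-h)\le\mathbb E\operatorname{Tr}(x-\Sigma')_+\le Cd^{-\alpha}F(x+h)+o(1).
$$

Take an integer $k>1/\alpha$ and $h=(x_1-x_0)/(2k)$. Starting from $F(x_1)\le d$ and iterating $k$ times gives $F(x_0)\to0$. So with probability tending to one, neither $\Sigma'$ nor $\Sigma$ has an eigenvalue below $x_0$. ∎

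## D. Spectrum of the kernel matrix

Fix nonreal $z,z'$. In this section, primes on $G,u,m,b$ denote evaluation at $z'$. We study

$$
K^{z,z'}_{ij}=(\psi_i^\dagger G\psi_j)(\psi_j^\dagger G'\psi_i).
$$

The resolvents depend on the whole sample. We will replace them by a deterministic kernel and compare the resulting matrix with its integral operator, in the spirit of Ref. [16].

**Lemma D1 (Two resolvents).** *Let $\mathcal B(X)=GXG'$. For each fixed $\delta>0$, it is likely that*

$$
\big\|M^{1/2}\big[\mathcal B-mm'(1-cuu'M)^{-1}\big]M^{1/2}\big\|\le\delta.
$$

*Proof.* We first compute the mean. By invariance, $\mathbb E\mathcal B$ commutes with all Pauli conjugations. It is therefore diagonal in the Pauli basis, with entries $\beta_P=\mathbb E\,\tau(PGPG')$.

Write $\psi=\psi_1$. From $\Sigma G=I+zG$ and (C1),

$$
\mathbb E\tau(G')+z\beta_P=\frac Nd\,\mathbb E\Big[b_1\,\psi^\dagger G_1PG_1'P\psi-b_1b_1'\,(\psi^\dagger G_1PG_1'\psi)(\psi^\dagger G_1'P\psi)\Big].
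$$

All factors are bounded. By (C2) and polarization, we may replace $b_1$ by $1-u$, $b_1'$ by $1-u'$, and $\psi^\dagger G_1'P\psi$ by $m'\psi^\dagger P\psi$. The error is $o(1)$, uniformly in $P$.

Now integrate over $\psi$, using $\mathbb E(\psi^\dagger X\psi)(\psi^\dagger P\psi)=\theta_P\tau(PX)$. Removing one sample changes $\beta_P$ by $O(1/d)$, so

$$
m'+z\beta_P=c(1-u)(1-\theta_Pu')\beta_P+o(1).
$$

By (A1) and $|cuu'|<1$, this says $\beta_P=mm'/(1-c\theta_Puu')+o(1)$, uniformly in $P$.

We next bound the fluctuations. Let $\mathcal B_j(X)=G_jXG_j'$ and $Z_j=M^{1/2}(\mathcal B-\mathcal B_j)M^{1/2}$. Then

$$
(\mathcal B-\mathcal B_j)(X)=(G-G_j)XG'+G_jX(G'-G_j').
$$

Let $\ell_v$ be the map $X\mapsto v^\dagger X$. By (C1), the first term is $\ell_v^\dagger\mathcal R\,\ell_w$, with $v=G_j\psi_j$, $w=G_j^\dagger\psi_j$ and $\|\mathcal R\|\le C$. For any fixed $v$,

$$
\|\ell_vM^{1/2}\|^2=\sup_{\|y\|=1}d\,\mathbb E\big[|v^\dagger\psi|^2|y^\dagger\psi|^2\big]\le d\omega_2\|v\|^2.
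$$

The corresponding part $Z$ of $Z_j$ therefore satisfies

$$
\|Z\|\le Cd\omega_2,\qquad ZZ^\dagger\preceq Cd\omega_2\,M^{1/2}\ell_v^\dagger\ell_vM^{1/2}.
$$

Here $\ell_v^\dagger\ell_v$ is left multiplication by $vv^\dagger$, whose average over $\psi_j$ has norm at most $C/d$. The same argument applies to $Z^\dagger Z$. It also applies to the second term, with left and right exchanged.

By operator Jensen, the martingale differences $(\mathbb E_j-\mathbb E_{j-1})Z_j$ thus have norms and total conditional variances at most $Cd\omega_2\le Cd^{-1/q}$. Matrix Freedman completes the proof. ∎

**Lemma D2 (Sampling a fixed kernel).** *Let $I,J$ be disjoint index sets of size at most $\ell\le N$.*

1. *For a deterministic matrix $Y$ of bounded norm, it is likely that*
$$
\big\|(\psi_i^\dagger Y\psi_j)_{i\in I,j\in J}\big\|\le C\sqrt{n(\ell/d+d^{-\alpha})}.
$$
2. *Let $\mathcal C$ be a deterministic superoperator such that $\mathcal C$ and $\mathcal C^\dagger$ increase trace norms by at most a constant factor. It is likely that*
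$$
\big\|(\langle\rho_i,\mathcal C\rho_j\rangle)_{i\in I,j\in J}\big\|\le\frac\ell d\,\|M^{1/2}\mathcal CM^{1/2}\|+d^{-\alpha/3}.
$$

*Proof.* Write the entries as $k(\psi_i,\psi_j)$, and let $\mathsf T$ be the integral operator with kernel $k$ on $L^2(\mathcal P)$. Suppose that $R$ has two properties:

* every function $y_j=k(\cdot,\psi_j)$ has squared $L^2$ norm at most $R/\ell$;
* it is likely that every row of the matrix has squared norm at most $R$.

The $y_j$ lie in a space of dimension at most $d^2$, and $\mathbb E\,y_jy_j^\dagger=\mathsf T\mathsf T^\dagger$. By (A3), it is likely that

$$
\Big\|\sum_{j\in J}y_jy_j^\dagger\Big\|^{1/2}\le\sqrt\ell\,\|\mathsf T\|+C\sqrt{nR/\ell}.
$$

Given the samples in $J$, the rows are independent, and their second-moment matrix is the Gram matrix of the $y_j$. Setting rows of squared norm above $R$ to zero only decreases this matrix. A second use of (A3) shows that the sampled matrix likely has norm at most $\ell\|\mathsf T\|+C\sqrt{nR}$.

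In case 1, $\|\mathsf T\|=\|Y\|/d$. Lemma A2, applied conditionally on each $\psi_i$, allows $R=C(\ell/d+d^{-\alpha})$.

In case 2, $\|\mathsf T\|=\|M^{1/2}\mathcal CM^{1/2}\|/d$. A singular value decomposition of $\mathcal C^\dagger(\psi\psi^\dagger)$ gives $|k(\psi,\phi)|\le C\phi^\dagger\sigma\phi$, for a density matrix $\sigma$ that depends only on $\psi$. The same holds with the variables exchanged. Thus $\|y_j\|^2\le C\omega_2$, and Lemma A2 allows $R=Cd^{-\alpha}$. ∎

Partition the indices into $n^4$ blocks whose sizes differ by at most one. Any $N\times N$ matrix $X$ with blocks $X_{ab}$ satisfies

$$
\|X\|\le\max_a\|X_{aa}\|+n^4\max_{a\ne b}\|X_{ab}\|. \tag{D1}
$$

For a power series $\chi(s)=\sum_k\chi_ks^k$ with $|\chi|_1=\sum_k|\chi_k|<\infty$, define the symmetric matrix

$$
(T_\chi)_{ij}=\langle\rho_i,\chi(M)\rho_j\rangle\quad(i\ne j),\qquad(T_\chi)_{ii}=0.
$$

Since $M$ is a channel, $|(T_\chi)_{ij}|\le|\chi|_1\,\psi_j^\dagger\sigma_i\psi_j$ for a density matrix $\sigma_i$ that depends only on $\psi_i$. Bounding the norm by row sums and using Lemma A2, it is likely that

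$$
\|T_\chi\|\le C|\chi|_1,\qquad\max_a\|(T_\chi)_{aa}\|\le C|\chi|_1n^{-4}. \tag{D2}
$$

**Lemma D3 (Expressivity as a second eigenvalue).** *If all $\chi_k\ge0$, then $\lambda_2(T_\chi)\to c\,\theta\chi(\theta)$ in probability.*

*Proof.* Let $\mathcal C(X)=\chi(M)X-\chi(1)\tau(X)I$. Off the diagonal, the entries of $T_\chi-\chi(1)\mathbf 1\mathbf 1^{\mathsf T}/d$ are $\langle\rho_i,\mathcal C\rho_j\rangle$. Moreover,

$$
\|M^{1/2}\mathcal CM^{1/2}\|=\max_{P\ne I}\theta_P\chi(\theta_P)\to\theta\chi(\theta).
$$

By Lemma D2, (D1) and (D2), the matrix $T_\chi$ lies within $c\theta\chi(\theta)+o(1)$ of a matrix of rank at most one. This proves the upper bound, and the whole claim if $\theta=0$.

If $\theta>0$, let $P\ne I$ maximize $\theta_P$. The functions $e_0=1$ and $e_1=\psi^\dagger P\psi/\sqrt{\theta_P}$ are bounded and orthonormal in $L^2(\mathcal P)$. Hence the vectors $f_a=(e_a(\psi_i)/\sqrt N)_i$ are asymptotically orthonormal.

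The $2\times2$ matrix $(f_a^{\mathsf T}T_\chi f_b)$ has mean tending to $\operatorname{diag}(c\chi(1),c\theta\chi(\theta))$. Each entry is $N^{-1}$ times a sum over pairs $i\ne j$. Each summand has second moment $O(\omega_2)$, and conditional mean $O(1/d)$ given either variable. The variance of the entry is therefore $O(\omega_2+N/d^2)=o(1)$. The min–max principle gives the lower bound. ∎

**Lemma D4 (Removing the dependence).** *In probability,*

$$
\|K^{z,z'}-uu'I-T_\chi\|\to0,\qquad\text{where}\quad\chi(s)=\frac{uu'(1-u)(1-u')}{1-cuu's}.
$$

*Proof.* Let $J$ be the union of two blocks $a\ne b$. Let $\Psi$ have columns $\psi_j$ for $j\in J$, and let $G_J$ be the resolvent with these samples removed. Write

$$
Y=\Psi^\dagger G_J\Psi=m_JI+D,\qquad m_J=m_{N-|J|}(z)=m+o(1).
$$

We first show that $\|D\|\le Cn^{-3/2}$ is likely. By (C2), it is likely that all diagonal entries of $D$ are at most $d^{-\alpha}$ in modulus.

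For the off-diagonal part we use decoupling [15]. That part is four times the average, over all subsets $S\subseteq J$, of the submatrix of $Y$ with rows in $S$ and columns in $J\setminus S$. Condition on the samples outside $J$. By Lemma D2(1), each such submatrix likely has norm at most $Cn^{-3/2}$. By Markov's inequality, it is likely that only an exponentially small fraction of subsets fail this bound. Those contribute $o(n^{-3/2})$, because (A3) makes $\|Y\|\le C\|\Sigma\|\le Cn$ likely. This proves the bound on $D$. The same bound holds for $D'$, defined at $z'$.

Woodbury's identity and $|1+m_J|\ge1/2$ now give, in operator norm,

$$
\Psi^\dagger G\Psi=I-(I+Y)^{-1}=\frac{m_J}{1+m_J}I+\frac D{(1+m_J)^2}+O(n^{-3}).
$$

The restriction of $K^{z,z'}$ to $J$ is the entrywise product of this matrix with the transpose of its primed version. Entrywise products satisfy $\|X\circ X'\|\le\|X\|\|X'\|$. So the diagonal blocks equal $uu'I+o(1)$.

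The $(a,b)$ block is, up to $O(n^{-9/2})$ in norm, the matrix with entries

$$
\frac{D_{ij}D'_{ji}}{(1+m_J)^2(1+m_J')^2}=\frac{\langle\rho_i,\mathcal B_J\rho_j\rangle}{(1+m_J)^2(1+m_J')^2},
$$

where $\mathcal B_J(X)=G_JXG_J'$. Consider

$$
\mathcal C=(1+m_J)^{-2}(1+m_J')^{-2}\mathcal B_J-\chi(M).
$$

It is independent of the samples in $J$ and satisfies the trace-norm hypothesis of Lemma D2(2). Since $m/(1+m)^2=u(1-u)$, Lemma D1 makes $\|M^{1/2}\mathcal CM^{1/2}\|\le\delta$ likely, for any fixed $\delta>0$. Hence it is likely that

$$
\|(K^{z,z'}-T_\chi)_{ab}\|\le C\delta\,n^{-4}+Cn^{-9/2}.
$$

Take a union bound over the pairs of blocks and use (D1) and (D2). Then let $\delta\to0$. ∎

## E. Proofs of the main results

### Proof of Theorem 1

**Step 1: the second eigenvalue.** Fix $0<x<x_0<x_-$. By Lemma C2, we may assume $\Sigma\succeq x_0I$. For $a,b>0$,

$$
\frac2{a+b}=\frac1\pi\int_{-\infty}^\infty\frac{dt}{(a-it)(b+it)}.
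$$

Applying this in an eigenbasis of $\Sigma$ gives

$$
K_x=\frac1\pi\int_{-\infty}^\infty K^{x+it,\,x-it}\,dt.
$$

Let $\Omega=\{\delta\le|t|\le1/\delta\}$. The part of the integral outside $\Omega$ is a symmetric matrix with nonnegative entries. Its $i$th row sum is $\psi_i^\dagger h_\delta(\Sigma)\psi_i$, where

$$
h_\delta(s)=\frac1\pi\int_{\mathbb R\setminus\Omega}\frac{s\,dt}{(s-x)^2+t^2}\le\frac s{s-x}.
$$

This function is bounded and continuous on $[x_0,\infty)$. By Lemma C1, the norm of this part is at most $\int h_\delta\,d\tilde\mu+o(1)$, and the integral vanishes as $\delta\to0$.

On $\Omega$, the matrix $(\psi_i^\dagger G\psi_j)$ and its $t$-derivative have norms $\|\Sigma G\|$ and $\|\Sigma G^2\|$. Both are bounded by deterministic constants. The integral over $\Omega$ is therefore approximated in norm by Riemann sums, uniformly in $n$.

Apply Lemma D4 to each term of such a sum. Since $z'=\bar z$, the resulting power series have nonnegative coefficients, so Lemma D3 applies to their sum. It shows that the second eigenvalue converges to the corresponding Riemann sum for (3). Refining the sum and letting $\delta\to0$, we conclude that

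$$
\lambda_2(K_x)\to\kappa(x)\quad\text{in probability}. \tag{E1}
$$

**Step 2: properties of $\kappa$.** We have $1-c\theta|u|^2\ge\eta$ and $u=O(1/|t|)$, so $\kappa$ is continuous on $(-\infty,x_-]$. Writing $\bar u=u(x-it)$ shows that it is analytic for $x<x_-$. It is positive and tends to zero as $x\to-\infty$, so it is not constant on any interval. Since $K_x$ increases with $x$, (E1) shows that $\kappa$ is strictly increasing on $(0,x_-)$.

Next we show that $\kappa(0)<1$. The integrand of (3) increases strictly with $\theta$. Taking imaginary parts in (2) shows that at $\theta=1$ it equals

$$
\frac{\operatorname{Im}(zu)}t=\int\frac{s\,\tilde\mu(ds)}{|s-z|^2},\qquad z=x+it.
$$

At $x=0$, this integrates to $\pi$ over $t$. Hence $\kappa(0)<1$ for $\theta<1$. The computation is also valid for $c=1$.

**Step 3: the limit.** Let $x_*=x_-$ if $\kappa(x_-)\le1$. Otherwise, let $x_*$ be the unique root of $\kappa=1$ in $(0,x_-)$.

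By (E1) and Lemma B1(3), each fixed $x\in(0,x_*)$ satisfies $\Lambda\ge x$ with probability tending to one. Likewise, each fixed $x\in(x_*,x_-)$ satisfies $\Lambda<x$. Lemmas B1(2) and C2 give $\Lambda\le x_-+o(1)$. Thus $\Lambda\to x_*$, and $A_N\to c/x_*$ by Lemma B1(1).

**Step 4: the threshold.** At $x=x_-$, put $w=\sqrt c\,u$ and $r=|w|$. Equation (2) becomes $w+1/w=2-it/\sqrt c$, so

$$
\operatorname{Re}w=\frac{2r^2}{1+r^2},\qquad|t|=\sqrt c\,\frac{(1-r^2)^2}{r(1+r^2)}.
$$

The integrand of (3) is

$$
\frac{r^2}c\cdot\frac{1+c\theta-2\theta\sqrt c\operatorname{Re}w}{1-\theta r^2}.
$$

Changing variables from $t$ to $r$ shows that $\kappa(x_-)$ is the left side of (4).

That expression is strictly convex in $\sqrt c$. At $c=1$ we have $x_-=0$, so it is less than $1$ by Step 2. It decreases with $c$ if $\theta=0$, and tends to infinity if $\theta>0$. Therefore $\kappa(x_-)\le1$ exactly when $c\le c_*(\eta)$. ∎

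### Proof of Theorem 2

Fix $0<x<x_0<x_-$ and assume again that $\Sigma\succeq x_0I$. For functions $f,g$, define

$$
K[f,g]_{ij}=(\psi_i^\dagger f(\Sigma)\psi_j)(\psi_j^\dagger g(\Sigma)\psi_i),\qquad[f]^2=\max_i\psi_i^\dagger\Sigma\,|f|^2(\Sigma)\,\psi_i.
$$

Cauchy–Schwarz bounds all absolute row and column sums, so $\|K[f,g]\|\le[f][g]$. For channel models, $K_x=K[1,g]$ with $g(s)=1/(s-x)$.

For large $t$, take $z=it$ and $z'=x+i/t$. Put $f_t(s)=-z/(s-z)$ and $g_t(s)=1/(s-z')$. Then

$$
\|K_x-K[f_t,g_t]\|\le[1-f_t][g_t]+[1][g-g_t].
$$

By Lemma A2, $\psi_i^\dagger\Sigma\psi_i\to1+c=\int s\,\tilde\mu(ds)$, uniformly in $i$. For each function $f$ on the right, $s|f(s)|^2$ is either bounded on $[x_0,\infty)$ or differs from $s$ by a bounded function. Lemma C1 therefore gives $[f]^2\to\int s|f|^2\,d\tilde\mu$. Hence the right side vanishes when $n\to\infty$ and then $t\to\infty$.

Lemma D4 gives

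$$
K[f_t,g_t]=-zK^{z,z'}=-zuu'I+T_{-z\chi}+o(1).
$$

As $t\to\infty$, we have $-zu\to1$, $u\to0$ and $u'\to u_x:=u(x)$. So $-z\chi$ converges in $|\cdot|_1$ to the constant $u_x(1-u_x)$. By (D2),

$$
\|K_x-u_xI-u_x(1-u_x)T_1\|\to0.
$$

Lemma D3 now yields

$$
\lambda_2(K_x)\to u_x+c\theta u_x(1-u_x)=1+(1-u_x)(c\theta u_x-1).
$$

As $x$ runs from $0$ to $x_-$, the value $u_x$ increases strictly from $1/c$ to $c^{-1/2}$. If $c\theta^2\le1$, the limit stays below $1$ for all $x<x_-$. Otherwise it crosses $1$ exactly once, at $u_x=1/(c\theta)$. By (2), this happens at $x=\eta(c-1/\theta)$.

Arguing as in Step 3, $\Lambda$ converges to $x_-$ in the first case and to $\eta(c-1/\theta)$ in the second. Lemma B1(1) gives the stated limits. ∎
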